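# Single Rejection with Complexity 1 + ε for All Gamma Tilted Stable Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu, Dassios and Zhao showed that exponentially tilted stable (ETS) variates can be generated in at most 4.2154 expected iterations, whatever the parameters. We lower this bound and extend it to the gamma tilted stable (GTS) densities, which are proportional to $s^\nu e^{-\lambda s}f_\alpha(s)$ with $f_\alpha$ a positive stable density. For every $\varepsilon\in(0,1)$, we construct an exact single rejection scheme that needs at most $1+\varepsilon$ expected iterations for all $\alpha\in(0,1)$, $\lambda>0$ and $\nu\in\mathbb R$. Its envelope is a table whose size is bounded in terms of $\varepsilon$ alone. In exact real arithmetic, an iteration takes constant time, and the one-off set-up takes $O(\varepsilon^{-2}\log^8(2/\varepsilon))$ operations plus a term logarithmic in the parameters. For the ETS family we also give a closed-form scheme, with no table, that needs at most 1.8 expected iterations.

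**Key words:** random variate generation, two-dimensional single rejection, tempered stable distribution, gamma tilted stable distribution

## 1 INTRODUCTION

Positive stable laws have infinite mean, so in applications their tails are often damped. An exponential factor gives the **exponentially tilted stable (ETS)** laws of Tweedie [1984] and Hougaard [1986], which are used in survival analysis, Bayesian statistics and finance. A further power factor gives the **gamma tilted stable (GTS)** laws, introduced by Barndorff-Nielsen and Shephard [2001] for volatility modelling. Neither density is elementary in general, which makes exact simulation difficult.

A rejection scheme is measured by its *complexity*, the expected number of iterations. Rejection from the stable law [Brix 1999] and its accelerated version [Hofert 2011] have unbounded complexity over the ETS family. The double rejection scheme of Devroye [2009] gave the first uniform bound, 8.1133. Qu et al. [2021, Theorem 3.1] obtained 4.2154 by **two-dimensional single rejection (SR)**, and this is the smallest published bound known to us. Recent work treats stability indices in $[1,2)$ [Grabchak 2026] and loopless generation of gamma and log-concave densities [Greaves 2026; Devroye 2026], but does not lower it.

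Less is known for the GTS family. Exact schemes were given by Favaro et al. [2015] and by Qu et al. [2021]. We know of no uniform bound for the first. The complexity of the second, which its authors did not analyse, is unbounded (Section 5).

We improve the theorem of Qu et al. in both its constant and its range.

- For any $\varepsilon\in(0,1)$, an SR scheme has complexity at most $1+\varepsilon$ over the whole GTS family, with any real power $\nu$ (Theorem 4.1). It uses a table of size independent of the distribution, built once in a set-up whose cost grows logarithmically with the parameters.
- For the ETS family, a closed-form SR scheme has complexity at most 1.8 (Theorem 3.1). For fixed $\alpha$, its complexity tends to one as $\lambda\to0$ or $\lambda\to\infty$.

Section 2 collects the preliminaries. Sections 3 and 4 treat the ETS and GTS families, Section 5 compares the schemes, and Section 6 concludes.

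## 2 PRELIMINARIES

### 2.1 Tilted Stable Distributions

Let $\alpha\in(0,1)$ and $\lambda>0$, and write
$$\beta=1-\alpha,\qquad \kappa=\alpha\beta,\qquad \Lambda=\lambda^\alpha .$$
Let $S_\alpha$ have Laplace transform $e^{-t^\alpha}$ and density $f_\alpha$. For $\nu\in\mathbb R$, the GTS variable $G_{\alpha,\lambda,\nu}$ has density proportional to $s^\nu e^{-\lambda s}f_\alpha(s)$. The ETS variable is $S_{\alpha,\lambda}=G_{\alpha,\lambda,0}$. Put
$$B(u)=\frac{\sin^\alpha(\alpha u)\sin^\beta(\beta u)}{\sin u},\qquad B(0)=\alpha^\alpha\beta^\beta,\qquad y(u)=\log\frac{B(u)}{B(0)} .$$

By Kanter [1975], $S_\alpha$ is distributed as $B(U)^{1/\alpha}Z^{-\beta/\alpha}$, with $U$ uniform on $(0,\pi)$ and $Z$ an independent standard exponential variable. Define $x=x(u,z)$ by
$$x^\alpha z^\beta=\Lambda B(u).\tag{1}$$
Then $x(U,Z)/\lambda$ is distributed as $G_{\alpha,\lambda,\nu}$ whenever $(U,Z)$ has law proportional to
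$$x^\nu e^{-x-z}\,du\,dz\qquad\text{on }(0,\pi)\times(0,\infty).\tag{2}$$
For $\nu=0$ the normalizing factor is $e^\Lambda/\pi$.

Let $g(a)=\Gamma(1+a)e^aa^{-a}$. Kanter's formula and the moments $\mathbb E S_\alpha^{-\alpha k}=\Gamma(1+k)/\Gamma(1+\alpha k)$ give, as in Devroye [2009],
$$\frac1\pi\int_0^\pi e^{-ky(u)}du=\frac{g(k)}{g(\alpha k)g(\beta k)},\qquad k>0.\tag{3}$$

The function $y$ has no elementary inverse in general. We therefore compare it with one that has. With $r=(u/\pi)^2$, set
$$\eta(u)=\log\frac{1-(1-2\kappa)r}{1-r},\qquad\text{so that}\qquad r=\frac{e^\eta-1}{e^\eta-1+2\kappa}.$$
We also regard $y$ as a function of $\eta\in(0,\infty)$. Finally, let $\Phi(u)=\sum_{j\ge1}(2j+1)\zeta(2j)r^j/j$.

**Lemma 2.1.**

(a) *The function $y(u)$ is increasing and convex, and $\kappa u^2/2\le y(u)\le\kappa\Phi(u)$. Moreover, $y(u)/\kappa\to\Phi(u)$ as $\alpha\to0$.*

(b) *We have $1\le dy/d\eta\le5/2$ and $0\le y-\eta\le\log3$.*

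(c) *We have $e^\eta du=\pi\kappa M(\eta)\,d\eta$, where*
$$M(\eta)=(1-e^{-\eta})^{-1/2}\big(1-(1-2\kappa)e^{-\eta}\big)^{-3/2}.$$
*The function $M\ge1$ is decreasing, and*
$$M(\eta)\le\max\{1,\eta'/\eta\}^2M(\eta')\qquad\text{for all }\eta,\eta'>0.\tag{4}$$

*Proof.* The product formula for the sine gives
$$y=\sum_{j\ge1}\zeta(2j)\,a_j\frac{r^j}{j},\qquad a_j=1-\alpha^{2j+1}-\beta^{2j+1}>0 .$$
The first term is $\kappa u^2/2$. The number $a_j$ is the probability that $2j+1$ independent Bernoulli($\alpha$) variables, placed on a circle, are not all equal. It is therefore at most $(2j+1)\kappa$, the expected number of consecutive pairs $(1,0)$. Also $a_j/\kappa\to2j+1$ as $\alpha\to0$. This proves (a).

Next, $\eta=\sum_j b_jr^j/j$ with $b_j=1-(1-2\kappa)^j$. Since $\alpha^2+\beta^2=1-2\kappa$ and $\alpha^3+\beta^3=1-3\kappa$,
$$b_j\le a_j\le1-(1-3\kappa)^j\le\tfrac32b_j .$$
The middle step is Jensen's inequality, and the last uses the concavity of $1-(1-t)^j$. Hence $1\le dy/d\eta\le\frac32\zeta(2)<\frac52$, and
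$$y-\eta\le\sum_j\frac{\zeta(2j)-1}{j}+\sum_j\frac{(1-2\kappa)^j-(1-3\kappa)^j}{j}=\log2+\log\tfrac32 .$$

The formula in (c) follows by differentiation. Both bases in $M$ are increasing and concave in $\eta$, and are nonnegative at zero. Thus $M$ decreases while $\eta^2M(\eta)$ increases, which gives (4). ∎

### 2.2 Two-Dimensional SR Scheme

We work in the framework of Qu et al. [2021]. Given a bivariate function $p\ge0$ and an envelope $h\ge p$, draw a point from the density proportional to $h$ and accept it with probability $p/h$. The accepted point has density proportional to $p$, and the complexity is $\int h/\int p$.

Arithmetic on real numbers is assumed exact. Arithmetic operations, comparisons, integer parts, elementary functions and uniform variates have unit cost.

## 3 SIMULATION SCHEME FOR ETS DISTRIBUTION

We keep the truncated normal proposal for $U$ used by Devroye [2009] and Qu et al. [2021]. The new step is to propose the ratio $x/(x+z)$, rather than $x$ or $z$ alone.

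> **ALGORITHM 3.1: Closed-Form SR for $S_{\alpha,\lambda}$**
>
> **If** $\Lambda\le4/5$, **repeat**:
> 1. Sample $U\sim\mathcal U(0,\pi)$ and $V\sim\mathcal U(0,1)$.
> 2. With probability $\Lambda/(1+\Lambda)$, sample $Z\sim\mathcal U(0,\Lambda)$. Otherwise sample $Z\sim\Lambda+\mathrm{Exp}(1)$.
> 3. Set $X=x(U,Z)$. If $V\le e^{\max\{Z,\Lambda\}-X-Z}$, **return** $X/\lambda$.
>
> **If** $\Lambda>4/5$, set $k=\max\{1,\Lambda\}$ and **repeat**:
> 1. Sample $U\sim\mathcal N(0,1/(\kappa k))$ truncated to $(0,\pi)$, $T\sim\mathrm{Beta}(\alpha k,\beta k+1)$ and $V\sim\mathcal U(0,1)$.
> 2. Set $W=\Lambda B(U)T^{-\alpha}(1-T)^{-\beta}$.
> 3. If $V\le\big(\frac{W}{k+1}\big)^{k+1}e^{k+1-W-ky(U)+\kappa kU^2/2}$, **return** $TW/\lambda$.

*Proof of validity.* By (1) and the weighted arithmetic–geometric mean inequality,
$$x+z\ge(x/\alpha)^\alpha(z/\beta)^\beta=\Lambda e^{y}\ge\Lambda.\tag{5}$$
So the density $e^{\Lambda-x-z}/\pi$ of $(U,Z)$ is at most $e^{\Lambda-\max\{z,\Lambda\}}/\pi$. This is the envelope of the first branch, and its mass is $1+\Lambda$.

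For the second branch, put $w=x+z$ and $t=x/w$. Then $w=\Lambda B(u)t^{-\alpha}(1-t)^{-\beta}$ and $z=\Lambda B(u)((1-t)/t)^\alpha$, so $|\partial z/\partial t|=\alpha w/t$. The density of $(U,T)$ is therefore
$$\frac{\alpha e^\Lambda}{\pi}\frac{we^{-w}}{t}=\frac{\alpha e^\Lambda}{\pi(\Lambda B(0))^k}\;w^{k+1}e^{-w}\;e^{-ky(u)}\;t^{\alpha k-1}(1-t)^{\beta k}.$$
The bounds $w^{k+1}e^{-w}\le((k+1)/e)^{k+1}$ and $y\ge\kappa u^2/2$ give the stated proposal and acceptance test. By the beta integral and (3), this envelope has mass $\gamma\rho$, where
$$\gamma=\frac{e^{\Lambda}}{k\Lambda^k}\Big(\frac{k+1}{e}\Big)^{k+1},\qquad \rho=\frac{\int_0^\pi e^{-\kappa ku^2/2}du}{\int_0^\pi e^{-ky(u)}du}.\tag{6}$$
∎

**Theorem 3.1.** *The complexity $C(\alpha,\lambda)$ of Algorithm 3.1 satisfies*
$$\sup_{\alpha\in(0,1),\,\lambda>0}C(\alpha,\lambda)\le1.8 .$$
*It equals $1+\Lambda$ for $\Lambda\le4/5$, and for $\Lambda\ge1$ it is at most $(1+1/\Lambda)\sqrt{1+3/(16\kappa\Lambda)}$.*

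*Proof.* Only the second branch remains. For $\Lambda\ge1$,
$$\gamma=e^{-1}(1+1/\Lambda)^{\Lambda+1}\le\min\{4/e,\;1+1/\Lambda\}.$$
For $4/5<\Lambda\le1$, $\gamma=4e^{\Lambda-2}/\Lambda\le5e^{-6/5}$. In both cases $\gamma<1.506$.

To bound $\rho$, let $a=\kappa k$. Letting $\alpha\to0$ in (3) with $a$ fixed, and using Stirling's formula, gives $\pi^{-1}\int_0^\pi e^{-a\Phi}du=1/g(a)$. (This is a classical integral for $1/\Gamma$, also used by Greaves [2026].) By Lemma 2.1(a), the denominator of $\rho$ is thus at least $\pi/g(a)$.

For the numerator we use the device of Pólya [1949]. Replacing the square $[0,\pi]^2$ by the quarter disc of the same area increases a centred Gaussian integral, so
$$\Big(\frac1\pi\int_0^\pi e^{-au^2/2}du\Big)^2\le\frac{1-e^{-s}}{s},\qquad s=2\pi a .$$

Ramanujan's inequality states that $g(a)^6<\pi^3(8a^3+4a^2+a+\frac1{30})$ for $a>0$. It was proved by Karatsuba [2001] for $a\ge1$ and by Alzer [2003] for $a<1$. Since
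$$(2a+\tfrac38)^3-(8a^3+4a^2+a+\tfrac1{30})=\tfrac12a^2-\tfrac5{32}a+\tfrac{27}{512}-\tfrac1{30}>0,$$
we have $g(a)^2\le s+3\pi/8$. Consequently
$$\rho^2\le\Big(s+\frac{3\pi}8\Big)\frac{1-e^{-s}}{s}\le1+\frac3{16a},$$
which proves the bound for $\Lambda\ge1$.

Finally, $s/(1-e^{-s})$ is convex, so it lies above its tangent at $s=\log4$:
$$\frac{s}{1-e^{-s}}\ge\tfrac49\log^24+\big(\tfrac43-\tfrac49\log4\big)s\ge0.854+0.717s\ge\tfrac57\Big(s+\frac{3\pi}8\Big).$$
Hence $\rho^2\le7/5$, and $\gamma\rho<1.506\sqrt{1.4}<1.8$. ∎

## 4 SIMULATION FOR GTS DISTRIBUTION

We write (2) as a log-concave function times a monotone weight and cut its domain into two parts. Each part is covered by a grid on one rectangle, together with an exponential tail. Grid envelopes are classical [Devroye 1986; Hörmann et al. 2004]. The difficulty is to place the rectangles so that one grid size serves all parameters.

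### 4.1 A Log-Concave Factor

Put $x=\alpha\Lambda e^{v_1/\alpha}$, $z=\beta\Lambda e^{v_2/\beta}$ and
$$F(v_1,v_2)=x^{\nu-\alpha}z^\alpha e^{-x-z}.$$
This function is log-concave, and (1) becomes $v_1+v_2=y(u)$. Let $v$ denote either $v_1$ or $v_2$. Since $dz=z\,dv_2/\beta$, the measure (2) is a constant multiple of
$$F\,e^{y}\,du\,dv,\tag{7}$$
with the same constant for both choices of $v$.

For $k>k_{\min}=\max\{1-\nu/\alpha,\,-\alpha/\beta\}$, the numbers $x_k=\nu-\alpha+\alpha k$ and $z_k=\alpha+\beta k$ are positive. Let $c_k$ be the point $(v_1,v_2)$ at which $x=x_k$ and $z=z_k$. Its coordinates sum to
$$\ell(k)=\alpha\log(x_k/\alpha)+\beta\log(z_k/\beta)-\log\Lambda .$$
The map $\ell$ is an increasing concave bijection onto $\mathbb R$, so its inverse $k(y)$ is increasing and convex. With $\varphi(t)=e^t-1-t\ge0$, substitution gives
$$\log F(c_k)-\log F(c_k+d)=x_k\varphi(d_1/\alpha)+z_k\varphi(d_2/\beta)+k(d_1+d_2).\tag{8}$$

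It follows that $\Psi(y)=\log F(c_{k(y)})$ is the maximum of $\log F$ on the line $v_1+v_2=y$, and that $\Psi$ is concave with $\Psi'(y)=-k(y)$. On $[0,\infty)$ it is largest at
$$y_*=\begin{cases}\max\{\ell(0),0\},&\nu>\alpha,\\0,&\nu\le\alpha.\end{cases}$$
Write $D(y)=\Psi(y_*)-\Psi(y)$ and $m=\max\{1,-k(0)\}$. Choose $m'\in[m,2m]$ and $\sigma>y_*$ with
$$\tfrac12\le k(\sigma)(\sigma-y_*)\le1.\tag{9}$$
We cut the domain at $\eta_0=\frac25\min\{\sigma,1/m'\}$. Let $u_0$ and $\delta$ be the corresponding values of $u$ and $y$. By Lemma 2.1(b), $\delta\le\min\{\sigma,1/m\}\le1$.

**Lemma 4.1.**

(a) *$D\le1$ on $[y_*,\sigma]$, and $D(y)\ge(y-\sigma)/(2\sigma)$ for $y\ge\sigma$.*

(b) *Any two values of $\Psi$ on $[0,\delta]$ differ by at most one.*

(c) *If $\eta\ge\eta_0$ and $y=y(\eta)$, then $M(\eta)\le6400\,(1+D(y))^2M(\sigma)$.*

*Proof.* Part (a) follows from (9), because $D'=k$ is increasing. On $[0,\delta]$, the concave function $\Psi$ rises by at most $m\delta\le1$ and then, by (a), falls by at most one. This is (b).

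If $\eta\ge\sigma/10$, then (c) follows from (4). Suppose that $\eta<\sigma/10$. Then $y<\sigma/4$ and $\eta\ge\eta_0\ge1/(5m)$. If $m=1$, we have $M(\eta)\le(1-e^{-1/5})^{-2}<31\le31M(\sigma)$.

Otherwise $k(0)=-m$ and $k(y_*)=0$, and the convexity of $k$ gives
$$k(\sigma)\ge m\frac{\sigma-y_*}{y_*},\qquad -k(t)\ge m\frac{y_*-t}{y_*}\quad(0\le t\le y_*).$$
If $y_*\le\sigma/2$, the first inequality and (9) give $m\sigma\le2$. If $y_*>\sigma/2$, then $y<y_*/2$, and integrating the second gives $D(y)\ge my_*/8\ge m\sigma/16$. Either way, $\sigma/\eta\le5m\sigma\le80(1+D(y))$, and (4) completes the proof. ∎

### 4.2 The Envelope

Fix an integer $n\ge8$ and put $L=1+4\log n$. We carry out the following construction separately for $J=J_1=[0,\delta]$ and $J=J_2=[\delta,\infty)$, omitting the index.

Choose $k$ such that $\bar y=\ell(k)$ satisfies
$$\bar y\in J,\qquad k(y-\bar y)\ge-1\quad\text{for all }y\in J.\tag{10}$$
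If $\nu>\alpha$ and $\ell(0)\in J$, take $k=0$. Otherwise $k(\cdot)$ has one sign on $J$, and any $\bar y\in J$ close enough to the endpoint nearest $y_*$ will do.

Write $c=c_k$ and $\bar F=F(c)$. On the strip $v_1+v_2\in J$, the function $Q=\log\bar F-\log F$ is convex, with $Q(c)=0$ and $Q\ge-1$. For $J_2$, the point $\max\{\delta,y_*\}$ lies in $[y_*,\sigma]$. Hence (8), (10) and Lemma 4.1(a) give $D(\bar y)\le2$, and so
$$D(v_1+v_2)\le Q+2\qquad\text{on the strip of }J_2.\tag{11}$$

For $q>0$, let
$$A(q)=\big[-q-\sqrt{2q},\ \log(1+q+\sqrt{2q})\big].$$
At both endpoints, $q\le\varphi\le2q$. At the left endpoint, this follows from $t^2/(2+t)\le\varphi(-t)\le t^2/(1+t)$ for $t\ge0$. At the right endpoint, it follows from $t-t^2/2\le\log(1+t+t^2/2)\le t$ with $t=\sqrt{2q}$.

Let $H$ be the polygon of points $c+d$ in the strip with
$$d_1\in\alpha A(L/x_k),\qquad d_2\in\beta A(L/z_k),\qquad k(d_1+d_2)\le L .$$
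By (8) and (10), $Q\le5L$ on $H$, and $Q\ge L-1$ on the rest of the strip.

Let $I_0,I_1,I_2$ be the ranges of $v_1+v_2$, $v_1$ and $v_2$ on $H$. Take $v$ to be whichever of $v_1,v_2$ has the shorter range, and call that range $I$. Put $w_0=|I_0|$ and $w=|I|$, and let $\bar v$ be the value of $v$ at $c$. From now on we use the coordinates $(y,v)$, where $y=v_1+v_2$. This change preserves area.

**Lemma 4.2.** *The polygon $H$ contains a segment $\{y'\}\times I$ and has area at least $w_0w/2$. At points of the strip outside $I_0\times I$,*
$$\frac Q2\ge\log n+\frac{|y-\bar y|}{w_0}+\frac{|v-\bar v|}{w}.\tag{12}$$

*Proof.* By symmetry, assume that $I=I_1=[a_1,b_1]$, and write $I_2=[a_2,b_2]$. The polygon consists of all points with $v_1\in I_1$, $v_2\in I_2$ and $y\in I_0$. It has a point with $v_2=a_2$ and a point with $v_2=b_2$. Therefore
$$\min I_0\le b_1+a_2\le a_1+b_2\le\max I_0 .$$
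Thus $y'=b_1+a_2$ lies in $I_0$, and $y'-I_1\subset I_2$. This gives the segment, and convexity gives the area bound.

For a point $c+d$, let $\|d\|$ be the larger of the last two terms in (12). Outside $I_0\times I$ we have $Q\ge L-1$. If $1\le t<\|d\|$, then $c+d/t$ is also in the strip and outside $I_0\times I$, so $Q(c+d)\ge t(L-1)$ by convexity. Hence $Q\ge4\max\{1,\|d\|\}\log n$. Since $\log n\ge2$, this implies (12). ∎

We sample the first part of (7) in the coordinates $(u,v)$ and the second in $(\eta,v)$. By Lemma 2.1(c), the two densities are
$$p_1(u,v)=Fe^y\quad(0<u\le u_0),\qquad p_2(\eta,v)=\pi\kappa Fe^{y-\eta}M(\eta)\quad(\eta>\eta_0),$$
extended by zero. For the second part, choose $\bar\eta$ with
$$|y(\bar\eta)-\bar y|\le w_0,\tag{13}$$
and put $\eta_1=\max\{\eta_0,\ \frac25\min I_0,\ \bar\eta-2w_0\}$. Define the rectangles and tails
$$R_1=[0,u_0]\times I,\qquad \tau_1=\frac{3\bar F}{n}\,e^{-|v-\bar v|/w}\,\mathbf 1_{\{0<u\le u_0\}},$$
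$$R_2=[\eta_1,\bar\eta+2w_0]\times I,\qquad \tau_2=\frac{2\cdot10^6\,\kappa\bar FM(\sigma)}{n}\,e^{-|\eta-\bar\eta|/w_0-|v-\bar v|/w}.$$

By (8), $p_i$ is a constant times a product of at most seven factors:

- $e^{-x_k\varphi(\max\{d_1,0\}/\alpha)}$ and $e^{-x_k\varphi(\min\{d_1,0\}/\alpha)}$;
- the two analogous factors in $d_2$;
- $e^{-k(y-\bar y)}$;
- $e^y$ for $i=1$, or $e^{y-\eta}$ and $M(\eta)$ for $i=2$.

Each factor is monotone in each of the two coordinates, in a fixed direction. Its extreme values on a rectangle are therefore taken at corners.

Divide $R_i$ into $n\times n$ equal cells. On each cell, define $h_i^+$ by replacing every factor of $p_i$ with its maximum there, and $h_i^-$ by replacing every factor with its minimum. Set $h_i^\pm=0$ outside $R_i$. The masses
$$\mu^+=\sum_{i=1}^2\int(h_i^++\tau_i),\qquad\mu^-=\sum_{i=1}^2\int h_i^-$$
are explicit finite sums.

> **ALGORITHM 4.1: SR for $G_{\alpha,\lambda,\nu}$ with Tolerance $\varepsilon$**
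>
> **Set-up:**
> 1. Find $m'$ by doubling. With $n=8$, satisfy (9), (10) and (13) by bisection.
> 2. Build the envelope for $n=8,16,32,\dots$ until $\mu^+\le(1+\varepsilon)\mu^-$.
> 3. Build an alias table [Walker 1977] for the masses of the $2n^2$ cells of $h_1^+,h_2^+$ and of the two tails.
>
> **Repeat:**
> 1. Select a component from the table, and let $i$ be its part.
> 2. Sample a point $\xi$ from that component, and sample $V\sim\mathcal U(0,1)$.
> 3. If $V<p_i(\xi)/(h_i^+(\xi)+\tau_i(\xi))$, compute $v_1$ from $\xi$ and **return** $\alpha\Lambda e^{v_1/\alpha}/\lambda$.

*Proof of validity.* The polygon $H$ grows with $n$, so (13) continues to hold when $n$ is doubled. Clearly $h_i^-\le p_i\le h_i^+$ on $R_i$. It remains to show that $p_i\le\tau_i$ outside $R_i$.

For $i=1$, this follows from (12) and $e^y\le e^\delta<3$.

For $i=2$, Lemma 2.1(b) gives $\eta\ge2y/5$ and $|\eta-\bar\eta|\le|y-\bar y|+w_0$. So a point with $\eta>\eta_0$ outside $R_2$ corresponds to a point outside $I_0\times I$. There, Lemmas 2.1(b) and 4.1(c) together with (11) give
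$$p_2\le3\pi\kappa\bar F\cdot6400\,(3+Q)^2e^{-Q}M(\sigma)\le192000\,\pi\kappa\bar FM(\sigma)\,e^{-Q/2},$$
because $(3+Q)^2e^{-Q/2}<10$ for $Q\ge0$. Now (12) and $192000\,\pi e<2\cdot10^6$ give $p_2\le\tau_2$.

The loop is therefore rejection sampling for (7), on the disjoint union of the two parts, and it returns $x/\lambda$. Termination of the set-up is part of the next theorem. ∎

### 4.3 Complexity

**Theorem 4.1.** *Let $\varepsilon\in(0,1)$. For all $\alpha\in(0,1)$, $\lambda>0$ and $\nu\in\mathbb R$, Algorithm 4.1 generates $G_{\alpha,\lambda,\nu}$ exactly, with complexity at most $1+\varepsilon$. In the model of Section 2.2:*

- *each iteration takes $O(1)$ operations;*
- *the envelope has $O(\varepsilon^{-2}\log^8(2/\varepsilon))$ components;*
- *the set-up takes $O(\varepsilon^{-2}\log^8(2/\varepsilon)+\log N)$ operations, where $N=2+|\nu|+\lambda+1/\lambda+1/\kappa$.*

*All implied constants are absolute.*

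*Proof.* We write $\lesssim$ for inequality up to an absolute constant. Put $\mu_i=\int p_i$, $\mu=\mu_1+\mu_2$ and $\Delta_i=\int(h_i^++\tau_i-h_i^-)$.

*Step 1: upper bounds on $\Delta_i$.* Consider a function with values in $[0,1]$ that is monotone in each coordinate. Its oscillations over the $n^2$ cells sum to at most $2n-1$, since they telescope along the diagonals of the grid. For numbers in $[0,1]$, a difference of products is at most the sum of the differences. Scaling each factor by its maximum, we obtain
$$\int(h_i^+-h_i^-)\le14\,\Pi_i\,|R_i|/n,$$
where $\Pi_i$ is $p_i$ with every factor replaced by its maximum on $R_i$. By (10) and Lemma 2.1, $\Pi_1\lesssim\bar F$ and $\Pi_2\lesssim\kappa\bar FM(\eta_1)$.

To bound $M(\eta_1)$, let $a=\min I_0$ and define $\eta_a$ by $y(\eta_a)=a$. Then $\eta_a\ge\eta_0$ and $\eta_1\ge2\eta_a/5$. Also $D(a)\le5L+2$ by (11). So (4) and Lemma 4.1(c) give $M(\eta_1)\lesssim L^2M(\sigma)$. Adding the masses of the tails,
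$$\Delta_1\lesssim\frac{\bar Fu_0w}{n},\qquad\Delta_2\lesssim\frac{L^2\kappa\bar FM(\sigma)w_0w}{n}.\tag{14}$$

*Step 2: lower bounds on $\mu_i$.* For either part, let $H'=c+(H-c)/L$. By convexity, $Q\le5$ on $H'$.

In the second part, $H'$ has area at least $w_0w/(2L^2)$. On $H'$ we have $D(y)\le7$ by (11), so $\eta\le y\le15\sigma$ by Lemma 4.1(a). Then $M(\eta)\ge M(\sigma)/225$ by (4). Since $e^{y-\eta}\ge1$ and $d\eta/dy\ge2/5$,
$$\mu_2\gtrsim\kappa\bar FM(\sigma)w_0w/L^2.\tag{15}$$

In the first part, $H'$ contains a segment of length $w/L$ on which $y$ is constant. By Lemma 4.1(b), $Q(c_{k(\delta)})\le1$. The midpoints between this point and the segment form a segment of length $w/(2L)$, at a level $y_1\in[\delta/2,\delta]$, on which $Q\le3$. Hence $\int F\,dv\gtrsim\bar Fw/L$ at level $y_1$.

At any level $y$, identity (8) gives
$$\int F\,dv=e^{\Psi(y)}\int_{\mathbb R}\exp\big\{-x_{k(y)}\varphi(t/\alpha)-z_{k(y)}\varphi(-t/\beta)\big\}\,dt .$$
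The last integral decreases in $y$, because $x_k$ and $z_k$ increase in $k$. By Lemma 4.1(b), the bound $\int F\,dv\gtrsim\bar Fw/L$ therefore holds at every level in $[0,\delta/2]$. Convexity of $y(u)$ gives $y(u)\le\delta/2$ for $u\le u_0/2$. Thus
$$\mu_1\gtrsim\bar Fu_0w/L.\tag{16}$$

*Step 3: the size of the table.* By (14)–(16), there is an absolute constant $K$ such that
$$\mu^+-\mu^-\le K\,\frac{\log^4n}{n}\,\mu\qquad\text{for all parameters and all }n\ge8.\tag{17}$$
Since $\mu^-\le\mu\le\mu^+$, the stopping test succeeds once $K\log^4n/n\le\varepsilon/2$. The final grid size is therefore $n=O(\varepsilon^{-1}\log^4(2/\varepsilon))$, and the complexity is
$$\mu^+/\mu\le\mu^+/\mu^-\le1+\varepsilon .$$
Building all the grids and the alias table takes $O(n^2)$ operations. Every component is a product of uniform or Laplace laws, and the cell containing a point is found by taking integer parts. So an iteration takes $O(1)$ operations.

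*Step 4: the searches.* Take for $m'$ the first of $1,2,4,\dots$ such that $-m'\le k_{\min}$ or $\ell(-m')\le0$. This needs $O(\log N)$ steps, because $m\le1/\beta$.

As in (5), $\Lambda e^{\ell(k)}\le x_k+z_k=\nu+k$. Hence $\Lambda e^y\le N$ when $k(y)\le1$, and also when $y=0$. In particular, $\Lambda e^{y_*}\le N$. If $\sigma$ or $\bar y$ exceeds $\max\{y_*,1\}+1$, then (9) or (10) forces $k\le1$ at that point. All these points therefore lie in
$$Y=[0,\,2+\log(N/\Lambda)].$$

We bisect in the variable $s=\log(k-k_{\min})$. Both $x_k/\alpha$ and $z_k/\beta$ are at least $e^s$, and one of them equals $e^s$. Therefore $\kappa\le d\ell/ds\le1$ and $e^s\le\Lambda e^{\ell}$. It follows that $|s|$, $|k|$, $dk/dy$, $x_k$ and $z_k$ are at most $N^{O(1)}$ on $Y$. By (9), so are $1/\sigma$ and $1/\delta$.

Thus (9) and (10) each hold on an interval of values of $s$ of length at least $N^{-O(1)}$. This interval lies within an explicit bracket of length $N^{O(1)}$, and a monotone test tells on which side of it a trial value falls. Bisection finds it in $O(\log N)$ steps.

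For $J_2$, the polygon $H$ contains $c+(t,0)$ whenever $0\le t\le\alpha\log(1+1/x_k)$ and $|k|t\le1$. So $w_0\ge N^{-O(1)}$, and bisection on $\eta\in[0,\bar y]$ achieves (13) in $O(\log N)$ steps. ∎

*Remark 4.1.* The algorithm never needs an exact root, the normalizing constant of the GTS density, or the value of $K$. The value of $K$ that this proof yields is very large, and we have not tried to reduce it.

## 5 COMPARISON

The comparisons below come from the complexity formulas. We report no timing experiments.

For the ETS family, the proved bound 1.8 is below the value of about 2.5 that Qu et al. [2021, Remark 3.1] observed numerically as the maximum for their scheme. As $\lambda\to\infty$ with $\alpha$ fixed, their complexity tends to $1/\sqrt{\max\{\alpha,\beta\}}>1$, while that of Algorithm 3.1 tends to one. Table 1 gives some values.

**Table 1.** Complexity for $\alpha=1/2$

| $\lambda^\alpha$ | 0.2 | 0.8 | 1 | 10 | 100 |
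|---|---|---|---|---|---|
| Qu et al. [2021] | 1.32 | 1.70 | 1.65 | 1.44 | 1.42 |
| Algorithm 3.1 | 1.20 | 1.80 | 1.63 | 1.08 | 1.01 |

Algorithm 3.1 is not better at every parameter value, and its beta variate costs two gamma variates where their scheme uses one. Both complexities are explicit, so the smaller can be selected in advance.

For the GTS family with $\nu\ge\alpha\Lambda$, the complexity of the scheme of Qu et al. [2021, Section 4] is a function of $(\alpha,\lambda)$ times
$$\lambda^{-\nu}\,\Gamma(\alpha\Lambda+\nu)\big/\mathbb E S_{\alpha,\lambda}^\nu .$$
Since $f_\alpha(s)\sim\alpha s^{-1-\alpha}/\Gamma(\beta)$ as $s\to\infty$, the moment is of order $\lambda^{-\nu}\Gamma(\nu-\alpha)$ as $\nu\to\infty$. Their complexity thus grows like $\nu^{\alpha(1+\Lambda)}$, whereas that of Algorithm 4.1 stays at most $1+\varepsilon$.

## 6 CONCLUSION

The uniform bound 4.2154 for ETS variates can be lowered to 1.8 with a closed-form envelope. With a table whose size is bounded in terms of $\varepsilon$ alone, it can be lowered to $1+\varepsilon$, and this bound holds for the whole three-parameter GTS family. We leave open whether a GTS envelope with only a few components can attain a small uniform constant.

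## REFERENCES

H. Alzer. 2003. On Ramanujan's double inequality for the gamma function. *Bulletin of the London Mathematical Society* 35, 601–607.

O. E. Barndorff-Nielsen and N. Shephard. 2001. Normal modified stable processes. *Theory of Probability and Mathematical Statistics* 65, 1–19.

A. Brix. 1999. Generalized gamma measures and shot-noise Cox processes. *Advances in Applied Probability* 31, 929–953.

L. Devroye. 1986. *Non-Uniform Random Variate Generation*. Springer, New York.

L. Devroye. 2009. Random variate generation for exponentially and polynomially tilted stable distributions. *ACM Transactions on Modeling and Computer Simulation* 19, 4, Article 18.

L. Devroye. 2026. The acceptance-complement method revisited. arXiv:2607.21275.

S. Favaro, B. Nipoti, and Y. W. Teh. 2015. Random variate generation for Laguerre-type exponentially tilted α-stable distributions. *Electronic Journal of Statistics* 9, 1230–1242.

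M. Grabchak. 2026. Exact simulation from tempered stable distributions with infinite variation (α ≥ 1). arXiv:2604.17732.

D. Greaves. 2026. Extended one-liners for the gamma, Poisson, and binomial distributions. arXiv:2609.11539.

M. Hofert. 2011. Sampling exponentially tilted stable distributions. *ACM Transactions on Modeling and Computer Simulation* 22, 1, Article 3.

W. Hörmann, J. Leydold, and G. Derflinger. 2004. *Automatic Nonuniform Random Variate Generation*. Springer, Berlin.

P. Hougaard. 1986. Survival models for heterogeneous populations derived from stable distributions. *Biometrika* 73, 387–396.

M. Kanter. 1975. Stable densities under change of scale and total variation inequalities. *Annals of Probability* 3, 697–707.

E. A. Karatsuba. 2001. On the asymptotic representation of the Euler gamma function by Ramanujan. *Journal of Computational and Applied Mathematics* 135, 225–240.

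G. Pólya. 1949. Remarks on computing the probability integral in one and two dimensions. In *Proceedings of the Berkeley Symposium on Mathematical Statistics and Probability*, 63–78.

Y. Qu, A. Dassios, and H. Zhao. 2021. Random variate generation for exponential and gamma tilted stable distributions. *ACM Transactions on Modeling and Computer Simulation* 31, 4, Article 19.

M. C. K. Tweedie. 1984. An index which distinguishes between some important exponential families. In *Statistics: Applications and New Directions*. Indian Statistical Institute, Calcutta, 579–604.

A. J. Walker. 1977. An efficient method for generating discrete random variables with general distributions. *ACM Transactions on Mathematical Software* 3, 253–256.
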